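# Minimax Rates for Graph Learning from Dependent Data Via Time-Delay Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay embedding turns graph learning for a $p$-dimensional stationary Gaussian series into estimation of the block-sparse precision matrix of $m$ consecutive observations. For $s$ edges, Tugnait's bound on the squared Frobenius error grows as $m^3p+m^4s$ and requires the sample size $n$ to exceed a multiple of $m^3p$. We determine the minimax rate under the same model assumptions, for short-range dependent (SRD) and long-range dependent (LRD) series. The rate is at most quadratic in $m$, and the cost of locating the edges involves a power of $m$ that varies with the memory of the series. A penalized log-determinant estimator built from clipped Fourier transforms attains it, also when $p\gg n$. The lower bound matches, including logarithms, over a range that contains every case in which consistency is possible. We also show that the embedding recovers the conditional independence graph of the series itself, even when the embedded precision matrix is dense.

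## I. INTRODUCTION

The conditional independence graph (CIG) of a stationary Gaussian series $\mathbf x(t)\in\mathbb R^p$ records which pairs of components remain dependent once all other components are known. If $\mathbf S(f)$ is the power spectral density (PSD), then $\{i,j\}$ is absent from the CIG exactly when $[\mathbf S^{-1}(f)]_{ij}$ vanishes identically [2].

Tugnait [1] approaches this graph in the time domain. He attaches $m=d+1$ consecutive values of $x_i$ to node $i$ and estimates the precision matrix $\Omega^\diamond$ of the resulting $mp$-vector. Suppose that $\Omega^\diamond$ has $s$ edges and that the impulse response of the series decays as $\ell^{-\gamma}$, $\gamma>1/2$. His main result, [1, Theorem 1], gives with high probability

$$\|\hat\Omega-\Omega^\diamond\|_F^2\le C(m^3p+m^4s)\,\delta_n^2,\qquad 
\delta_n^2=\begin{cases}\ln(mp)/n,&\gamma>3/4,\\ \ln(mp)\ln (n)/n,&\gamma=3/4,\\ \ln^2(mp)/n^{4\gamma-2},&\gamma<3/4,\end{cases}\tag{1}$$

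provided the right side is small. Since $m$ must grow if the embedding is to capture the CIG, the dependence on $m$ is central. This paper finds the correct dependence on $m$, $n$, $p$ and $s$ jointly.

### A. Related Work

For $m=1$, Shu and Nan [3] give upper bounds under long memory, with minimax results in cases where the i.i.d. rate persists. Zhai, Kolar and Wu [4] study simultaneous inference for $\gamma>3/4$. The change in behavior of sample autocovariances at $\gamma=3/4$ is classical; see [5]. Multi-attribute graphs with i.i.d. samples are treated in [6], [7]. Frequency-domain estimators are analyzed for SRD series in [8]–[10], and near frequency zero for LRD series in [11]. For a growing delay under long memory, (1) is the best result we know, and we know of no lower bound.

We borrow several ideas:

- The curvature argument for the log-determinant is from [12], and the spectral side constraint appears in [8], [13].
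- The additive roles of group size and logarithm are known for the group lasso [14]. Tuning at a sparsity-dependent logarithm is studied in [15].
- Averaging and banding the diagonals of a Toeplitz matrix follows [16].
- Clipping data before forming covariances is used for heavy tails in [17]. We apply it to Fourier coefficients.

### B. Our Contributions

Let $L=\ln(ep^2/s)$. Theorems 1 and 2 show that, under the size conditions stated there, the minimax squared Frobenius risk has the following order.

| Memory | Minimax risk |
|---|---|
| $\gamma>1$ | $\big[mb(p+s)+msL\big]/n$, with $b\le m$ as in (3) |
| $3/4<\gamma\le1$ | $\big[m^2(p+s)+m^{1/(2\gamma-1)}sL\big]/n$ |
| $\gamma=3/4$ | $\frac{m^2}{n}\big[p\ln\frac{en}{m^2}+sL\ln\frac{en}{m^2L}\big]$ |
| $1/2<\gamma<3/4$ | $m^2\big(p+sL^{4\gamma-2}\big)/n^{4\gamma-2}$ |

Compared with (1), the edge term is smaller by a factor of order at least $m^2$, and the node term by at least $m$. The required sample size depends on $p$ only logarithmically. No irrepresentability or minimum signal condition is used. We also obtain a necessary and sufficient condition for consistency. Theorem 3 replaces sparsity of $\Omega^\diamond$ by sparsity of the CIG.

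### C. Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a sequence, $\|\cdot\|_r$ is the $\ell^r$ norm. For a random variable, $\|Z\|_{L_r}=(E|Z|^r)^{1/r}$. The $(i,j)$th $m\times m$ block of $\Omega$ is $\Omega^{(ij)}$, and an *edge* of $\Omega$ is an unordered pair $i\ne j$ with $\Omega^{(ij)}\neq0$.

Frequencies lie in $\mathbb R/\mathbb Z$, $\iota=\sqrt{-1}$, and $*$ denotes convolution. The Fejér kernel $F_u(f)=\sum_{|t|<u}(1-|t|/u)e^{\iota2\pi ft}$ has integral one, lies in $[0,u]$, and is at least $4u/\pi^2$ for $|f|\le1/(2u)$.

Positive constants $c,C$ may change between occurrences. They depend only on the fixed model constants $\gamma,c_a,\beta_{\min},\beta_{\max}$.

### D. Outline

Section II gives the model, Section III the estimator, and Section IV the results. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## II. TIME-DELAY EMBEDDING

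We observe $\mathbf x(1),\dots,\mathbf x(n)$. Let $\mathbf y(t)$ stack the vectors $[x_i(t),\dots,x_i(t-m+1)]^\top$, $i=1,\dots,p$. Its covariance is $\Sigma^\diamond$, and $\Omega^\diamond=(\Sigma^\diamond)^{-1}$. With $R_{ij}(\tau)=E\,x_i(t+\tau)x_j(t)$, the $(r,r')$ entry of $(\Sigma^\diamond)^{(ij)}$ is $R_{ij}(r'-r)$.

Let $p\ge2$ and $1\le s\le p(p-1)/2$. The assumptions are those of [1].

- **(A1)** $\mathbf x(t)=\sum_{\ell\ge0}\mathbf A_\ell\mathbf e(t-\ell)$ with i.i.d. $\mathbf e(t)\sim N(0,I_p)$. Each row of $\mathbf A_\ell$ has Euclidean norm at most $c_a\max(1,\ell)^{-\gamma}$, where $\gamma>1/2$.
- **(A2)** $\Omega^\diamond$ has at most $s$ edges.
- **(A3)** $\beta_{\min}I\preceq\Sigma^\diamond\preceq\beta_{\max}I$, where $\beta_{\min}>0$.

*Remark 1.* A sparse CIG does not imply (A2), contrary to a claim in [1, Remark 2]. Take $x_1(t)=e_1(t)$ and $x_i(t)=e_i(t)+e_1(t-1)$ for $i\ge2$. The CIG is a star. The variables $x_i(t-m+1)$, $i\ge2$, are independent of the other entries of $\mathbf y(t)$. Their covariance is $I+\mathbf 1\mathbf 1^\top$, whose inverse has no zero entry. Thus every pair of leaves is an edge of $\Omega^\diamond$, for every $m$. Theorem 3 covers such series. □

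Define $D=1+s/p$ and

$$T=m^{\max\{1,\,1/(2\gamma-1)\}},\tag{2}$$

$$b=m\ \ (\gamma\le1),\qquad b=\min\big\{m,\lceil (n/D)^{1/(2\gamma)}\rceil\big\}\ \ (\gamma>1).\tag{3}$$

For $0<\xi\le1$, let

$$\chi(\xi)=\begin{cases}\xi,&\gamma>3/4,\\ \xi\ln(e/\xi),&\gamma=3/4,\\ \xi^{4\gamma-2},&\gamma<3/4,\end{cases}$$

and let $\chi(\xi)=\xi$ for $\xi>1$. The rate is

$$\Psi=p\,\psi(1)+s\,\psi(L),\qquad \psi(q)=\frac{mb}{n}+\chi\Big(\frac{qT}{n}\Big).\tag{4}$$

When $LT\le n$, $\Psi$ has the order shown in the table.

## III. OBJECTIVE FUNCTION AND ITS OPTIMIZATION

### A. Clipped Covariance Estimate

Let $\kappa=\lceil n/2\rceil$, $h_t=(1-|t-\kappa|/\kappa)_+$ and $\varrho_\tau=\kappa^{-1}\sum_th_th_{t+\tau}$. Let $\mu$ be the uniform probability measure on the $2n$ frequencies $k/(2n)$.

For a level $q\ge1$, put $M=(n/q)^{2-2\gamma}$ if $\gamma<1$, and $M=\infty$ otherwise. Define

$$X_i(f)=\kappa^{-1/2}\sum_{t=1}^nh_tx_i(t)e^{-\iota2\pi ft},\qquad Y_i=X_i\min\{1,\sqrt M/|X_i|\},$$

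$$\hat R_{ij}(\tau)=\varrho_\tau^{-1}\int Y_i(f)\overline{Y_j(f)}\,e^{\iota2\pi f\tau}\,d\mu(f).\tag{5}$$

The $(r,r')$ entry of $\tilde\Sigma^{(ij)}$ is $\hat R_{ij}(r'-r)$ if $|r-r'|<b$, and zero otherwise. We use a level $q_0$ for diagonal blocks and a level $q_1$ for the others. The matrix $\tilde\Sigma$ is real and symmetric.

### B. Penalized Negative Pseudo Log-Likelihood

Let $\hat\Omega$ be a global minimizer of

$$-\ln\det\Omega+\operatorname{tr}(\tilde\Sigma\Omega)+\sum_{i\ne j}\rho_\lambda\big(\|\Omega^{(ij)}\|_F\big)\quad\text{over}\quad\mathcal B=\{\Omega:0\prec\Omega\preceq(2/\beta_{\min})I\}.\tag{6}$$

The penalty is any nonnegative $\lambda$-Lipschitz function with $\rho_\lambda(0)=0$ and $\rho_\lambda(u)\ge\lambda u/2$ on $[0,\lambda]$. This covers the four penalty functions of [1]: lasso, SCAD, MCP with concavity parameter at least one, and log-sum $\lambda\epsilon\ln(1+u/\epsilon)$ with $\epsilon\ge\lambda$.

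### C. Optimization

A minimizer exists because $\mathcal B$ is bounded and the objective diverges at singular matrices. With the lasso penalty, (6) is strictly convex. The ADMM scheme of [1] then applies, with the eigenvalues in its $\Omega$-update capped at $2/\beta_{\min}$. The cost per iteration remains $O(m^3p^3)$.

## IV. THEORETICAL ANALYSIS

At level $q$, the sample size condition is

$$n\ge8qT,\qquad\text{and also}\quad n\ge qm\ln^4n\ \text{ if }\gamma=1.\tag{7}$$

For LRD series, $\|\Sigma^\diamond\|$ may grow with $m$. We therefore also give bounds free of $\beta_{\max}$. These use the following definitions in place of (2), (3) and the formula for $\psi$:

$$b=T=m,\qquad\psi(q)=m^2\chi(q/n).\tag{8}$$

Let $\Sigma_b$ be $\Sigma^\diamond$ with all entries at lags $|r-r'|\ge b$ set to zero, and let $Z_{ij}=\|(\tilde\Sigma-\Sigma_b)^{(ij)}\|_F$.

**Lemma 1.** Assume (A1), (A3) and (7). A block computed at level $q$ satisfies
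$$\|Z_{ij}\|_{L_{4q}}^2\le C\psi(q).$$
With the definitions (8), this holds without (A3). •

**Theorem 1 (Consistency).** Assume (A1)–(A3), and let (7) hold for $q=q_1$. Take $\lambda=C_0\sqrt{\psi(q_1)}$ for a suitable constant $C_0$.

(i) If $q_0=1$ and $q_1=L$, then
$$E\|\hat\Omega-\Omega^\diamond\|_F^2\le C\Psi.$$

(ii) If $q_0=q_1=\tau_0\ln p$ with $\tau_0>2$, then with probability at least $1-p^{2-\tau_0}$,
$$\|\hat\Omega-\Omega^\diamond\|_F^2\le C(p+s)\psi(q_1).$$

(iii) With the definitions (8), both statements hold without the upper bound in (A3), and the constants do not involve $\beta_{\max}$. •

For fixed $\tau_0$, part (iii) gives $Cm^2(p+s)\delta_n^2$ at the confidence level of [1]. The gain of $m$ and $m^2$ over (1) therefore does not depend on $\beta_{\max}$.

Let $\mathcal R=\inf\sup E\|\check\Omega-\Omega^\diamond\|_F^2$. The infimum is over all estimators $\check\Omega$, and the supremum is over all series satisfying (A1)–(A3).

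**Theorem 2 (Minimax Lower Bound).** Suppose $\beta_{\min}<\min(\beta_{\max},c_a^2)$, and use the definitions (2)–(4). If

$$D^2\psi(L)\le1,\tag{9}$$

then $\mathcal R\ge c\Psi$. For all $n,p,m,s$, we have $\mathcal R\ge c\min(1,\Psi)$. •

The condition on the constants says that some white noise satisfies the model inequalities strictly.

*Remark 2 (Convergence Rate).* Under (9) and (7) with $q=L$, we have $\mathcal R\asymp\Psi$. For bounded average degree and fixed $m$, this allows $\ln p$ to grow polynomially in $n$.

Along any sequence of parameters,
$$\mathcal R\to0\quad\Longleftrightarrow\quad\Psi\to0.$$
Necessity is Theorem 2. For sufficiency, $\Psi\to0$ eventually implies (7) with $q=L$; at $\gamma=1$, use $m^2p\le n$.

For fixed $p$, the risk thus tends to zero exactly when
$$m=o(n^{2\gamma-1})\ \ (\gamma\le\tfrac34),\qquad m=o(n^{1/2})\ \ (\tfrac34\le\gamma\le1),\qquad m=o(n^{1-1/(2\gamma)})\ \ (\gamma\ge1).$$
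The bound (1) needs at least $m=o(n^{\min(1/4,\,\gamma-1/2)})$. □

*Remark 3 (Long Range Dependence).* For $3/4<\gamma<1$, long memory does not affect the rate at a fixed delay, but it does once $m$ grows. The impulse response beyond lag $T$ can carry variance $T^{1-2\gamma}=1/m$. That is enough to move an eigenvalue of $\Sigma^\diamond$ by a constant, and the sample contains only $n/T$ stretches of length $T$. This explains the term $sLT/n$. □

We now turn to the CIG. Let $\mathbf v(f)=m^{-1/2}(e^{-\iota2\pi fr})_{r=0}^{m-1}$, and define
$$\hat\Phi_{ij}(f)=\mathbf v(f)^H\hat\Omega^{(ij)}\mathbf v(f),\qquad\omega_m=\sum_{\ell\ge1}\min(\ell/m,1)\,\ell^{-2\gamma}.$$
The order of $\omega_m$ is $m^{1-2\gamma}$, $\ln(em)/m$ or $1/m$ for $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively.

**Theorem 3 (Graph Recovery).** Assume (A1), that $\mathbf S(f)\succeq\beta_{\min}I$ almost everywhere, and that the CIG has at most $s$ edges. Use the definitions (8), with the tuning and sample size condition of Theorem 1(i). Then
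$$E\int\|\hat\Phi(f)-\mathbf S^{-1}(f)\|_F^2\,df\le C\varepsilon_n,\qquad\varepsilon_n=m\{p\chi(1/n)+s\chi(L/n)\}+p\,\omega_m.$$
Suppose also that $\int|[\mathbf S^{-1}]_{ij}|^2\ge\nu_0^2$ on every edge. Then the pairs with $\int|\hat\Phi_{ij}|^2>\nu_0^2/4$ form the CIG with probability at least $1-C\varepsilon_n/\nu_0^2$. •

Neither (A2) nor a bounded PSD is needed here. For a fixed series, any delay with $m\to\infty$ and $m\chi(\ln^4(n)/n)\to0$ recovers the CIG with probability tending to one.

## V. CONCLUSION

The minimax Frobenius rate for the delay-embedded precision matrix was determined for every $\gamma>1/2$, together with the exact condition for consistency. We do not claim optimality of $\Psi$ outside (9), or of the rate in Theorem 3. The tuning uses $s$ and the model constants, and adaptation to them remains open.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREMS 1 AND 3

We use the Maurey–Pisier inequality [18]. If $Z$ is a locally Lipschitz function of a standard Gaussian vector and $r\ge2$, then

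$$\|Z-EZ\|_{L_r}\le C\sqrt r\,\big\|\,\|\nabla Z\|\,\big\|_{L_r}.\tag{10}$$

**Proof of Lemma 1.** Fix $i,j$, let $l$ range over $\{i,j\}$, and put $\sigma=F_\kappa*(S_{ii}+S_{jj})$. We may assume $\sigma>0$, since otherwise both series vanish.

For $|\tau|<m\le\kappa/4$, we have $\varrho_\tau\ge1/8$. Indeed, at least $\kappa$ indices $t$ have $h_t\ge1/2$, and for them $h_{t+\tau}\ge1/4$. Also, $\mu$ integrates trigonometric polynomials of degree less than $2n$ exactly.

*Step 1: The tapered transform.* The Fourier transform of $h$ has modulus $F_\kappa$, and $\int F_\kappa(f-u)\,d\mu(f)=1$. The spectral representation, $F_\kappa\le\kappa$ and Jensen's inequality give, for any function $w$,
$$E|X_l(f)|^2\le\sigma(f),\qquad E\Big|\int wX_l\,d\mu\Big|^2\le\kappa^{-1}\int|w|^2\sigma\,d\mu.$$
Write the data as a linear image of a standard Gaussian vector, and let a dot denote differentiation in a unit direction. Then $|\int w\dot X_l\,d\mu|^2\le E|\int wX_l\,d\mu|^2$. Taking $w=\overline{\dot X_l}/\sigma$ yields

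$$\int|\dot X_l|^2\sigma^{-1}d\mu\le1/\kappa.\tag{11}$$

Clipping is projection onto a disc, so $|\dot Y_l|\le|\dot X_l|$.

*Step 2: A general bound.* Divide the frequency circle into $k\le b$ equal arcs $I$. Set
$$V=\int\sigma\min(\sigma,M)\,d\mu,\qquad V_*=\max_I\int_I\sigma\min(\sigma,M)\,d\mu,\qquad M_*=\min(M,\sup\sigma),$$
$$B=\sum_l\int E\big[|X_l|^2\mathbf 1\{|X_l|^2>M\}\big]\,d\mu.$$
Without clipping, (5) is unbiased. Clipping changes $X_i\overline{X_j}$ by at most $\sum_l|X_l|^2\mathbf 1\{|X_l|^2>M\}$. The bias at each lag is therefore at most $8B$.

For a trigonometric polynomial $P$, the Cauchy–Schwarz inequality and (11) give

$$\Big|\int P\,\big(\dot Y_i\overline{Y_j}+Y_i\overline{\dot Y_j}\big)\,d\mu\Big|^2\le\frac Cn\sum_l\int|P|^2\sigma|Y_l|^2\,d\mu.\tag{12}$$

Let $Z^2=\sum_{|\tau|<b}|\hat R_{ij}(\tau)-E\hat R_{ij}(\tau)|^2$. Apply (10) with $r=2$ and (12) to each lag. Since $E|Y_l|^2\le\min(\sigma,M)$, this gives $EZ^2\le CbV/n$.

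A directional derivative of $Z$ is an integral of the form in (12), where $P$ has degree less than $b$ and $\int|P|^2\le64$. As in Gallagher's proof of the large sieve inequality,
$$\sum_I\sup_I|P|^2\le k\int|P|^2+2\int|PP'|\le Cb.$$
Use $|Y_l|^2\le M$ where $\sigma>M$, and $|Y_l|\le|X_l|$ elsewhere. Then
$$\|\nabla Z\|^2\le\frac{Cb}{n}\Big(V_*+\max_{I,l}G_{I,l}^2\Big),\qquad G_{I,l}^2=\int_{I\cap\{\sigma\le M\}}\sigma|X_l|^2\,d\mu.$$
Here $EG_{I,l}^2\le V_*$, and by (11) each $G_{I,l}$ is $M_*/\sqrt\kappa$-Lipschitz. Apply (10) to these at most $2k$ variables with $r=4q+\ln(2k)$. Bounding the maximum of the $r$th powers of their deviations by the sum gives
$$\big\|\max G_{I,l}\big\|_{L_{4q}}^2\le C\{V_*+(q+\ln k)M_*^2/n\}.$$
Now apply (10) to $Z$. Each lag occurs at most $m$ times in a block, so

$$\|Z_{ij}\|_{L_{4q}}^2\le Cmb\Big\{B^2+\frac{V+qV_*}{n}+\frac{q(q+\ln k)M_*^2}{n^2}\Big\}.\tag{13}$$

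*Step 3: Level sets of $\sigma$.* Put $N(y)=\int_{\{\sigma>y\}}\sigma\,d\mu$. Then $N(y)\le C$ and $V=\int_0^MN(y)\,dy$.

Let $a_l$ be row $l$ of $\mathbf A(f)=\sum_\ell\mathbf A_\ell e^{-\iota2\pi f\ell}$, so that $S_{ll}=\|a_l\|^2$. For an integer $u\ge1$, let $a_l^u=(2F_{2u}-F_u)*a_l$. This convolution preserves lags up to $u$, removes lags from $2u$ on, and has multipliers in $[0,1]$. By (A1), $\int\|a_l-a_l^u\|^2\le Cu^{1-2\gamma}$. Moreover,

$$\sigma\le4\max_l\sup_f\|a_l^u\|^2+2F_\kappa*\big(\|a_i-a_i^u\|^2+\|a_j-a_j^u\|^2\big).\tag{14}$$

If $\sup\|a_l^u\|^2\le y/8$, the last term of (14) is at least $\sigma/2$ on $\{\sigma>y\}$. In that case $N(y)\le Cu^{1-2\gamma}$.

For $\gamma<1$, (A1) gives $\sup\|a_l^u\|^2\le Cu^{2-2\gamma}$. Therefore

$$N(y)\le Cy^{-\nu},\qquad\nu=\frac{2\gamma-1}{2-2\gamma}.\tag{15}$$

Gaussian moment bounds and (15) then give
$$B\le C\int\sigma\min(1,\sigma/M)^{\nu+1}d\mu\le CM^{-\nu}.$$

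Now assume (A3). Splitting a sum of $u$ consecutive observations into windows of length at most $m$ shows that $F_u*S_{ll}\le\lceil u/m\rceil\beta_{\max}$. This has two consequences.

First, $F_m*\sigma\le2\beta_{\max}$, so

$$\int_I\sigma\,d\mu\le C/m\quad\text{for every arc $I$ of length }1/m.\tag{16}$$

Second, Jensen's inequality gives $\sup\|a_l^u\|^2\le Cu/m$ for $u\ge m$. If $\gamma=1$, comparison with $a_l^m$ improves this to $C\ln^2(eu/m)\le C\sqrt{u/m}$. Thus, for $y$ above a constant,

$$N(y)\le C(my)^{-1/2}\ \ (\gamma=3/4),\qquad N(y)\le C/(my^2)\ \ (\gamma=1).\tag{17}$$

*Step 4: Evaluation of (13).* For $\gamma<1$, put $U=n/q$ and $\xi=T/U\le1$. Since $m=T^{2\gamma-1}$,
$$m^2(B^2+q^2M^2/n^2)\le Cm^2U^{2-4\gamma}=C\xi^{4\gamma-2}\le C\chi(\xi).$$
For $\gamma\ge1$, we have $B=0$. The remaining terms are bounded as follows.

- If $\gamma<3/4$, take $k=1$. By (15), $V\le CU^{3-4\gamma}$, so $m^2qV/n\le C\chi(\xi)$.
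- If $\gamma=3/4$, take $k=1$. Use (17) for $y\le m$ and (15) for $y>m$. This gives $V\le C\ln(eM/m)\le C\ln(e/\xi)$, so again $m^2qV/n\le C\chi(\xi)$.
- If $3/4<\gamma<1$, take $k=m$. Here $\nu>1$, so $V\le C$. By (15) and (16),
$$V_*\le C\int_0^\infty\min(m^{-1},y^{-\nu})\,dy\le CT/m^2.$$
Also $qM^2\ln (m)/n=U^{3-4\gamma}\ln m\le C$, because $U\ge m$.
- If $\gamma=1$, take $k=m$. By (16) and (17), $V\le C$ and $V_*\le C/m$. Taking $u=n$ in (14) gives $M_*\le C\ln^2n$. By (7), the last term of (13) contributes at most $Cm(q+\ln m)/n$.
- If $\gamma>1$, take $k=b$. Then $\sigma\le C$, $V\le C$ and $V_*\le C/b$. Since $qb\le n$, the last term contributes at most $Cm(q+\ln b)/n$.

In every case, (13) is at most $C\psi(q)$.

Without (A3), take $b=m$ and $k=1$. For $\gamma<1$, (15) alone bounds each term in the braces of (13) by $C\chi(q/n)$. For $\gamma=1$, (15) applied with decay exponent $7/8$ gives $V\le C$, and $M_*\le C\ln^2n$ still holds. For $\gamma>1$, $\sigma\le C$ still holds. With (7), this proves the last assertion. ■

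Define the Stein loss $\mathcal D(\Omega)=\operatorname{tr}(\Sigma^\diamond\Omega)-\ln\det(\Sigma^\diamond\Omega)-mp$, and let $\eta=\min(1/2,\beta_{\min}^2/32)$.

**Lemma 2.** Suppose $\Sigma^\diamond\succeq\beta_{\min}I$. Every $\Omega'\in\mathcal B$ with at most $s$ edges satisfies $\|\hat\Omega-\Omega'\|_F^2\le C\{\mathcal D(\Omega')+\Xi\}$, where
$$\Xi=s\lambda^2+\|\Sigma^\diamond-\Sigma_b\|_F^2+\sum_iZ_{ii}^2+\sum_{i\ne j}(Z_{ij}-\eta\lambda)_+^2.\quad\bullet$$

*Proof.* On $\mathcal B$, the Hessian $\Omega^{-1}\otimes\Omega^{-1}$ of $\mathcal D$ is at least $(\beta_{\min}^2/4)I$. Hence $\mathcal D(\Omega)\ge\beta_{\min}^2\|\Omega-\Omega^\diamond\|_F^2/8$. Put $\Delta=\hat\Omega-\Omega'$ and $\delta_{ij}=\|\Delta^{(ij)}\|_F$. Optimality in (6) gives

$$\frac{\beta_{\min}^2}{16}\|\Delta\|_F^2\le\mathcal D(\hat\Omega)+\mathcal D(\Omega')\le2\mathcal D(\Omega')+|\operatorname{tr}((\tilde\Sigma-\Sigma^\diamond)\Delta)|+\sum_{i\ne j}\big[\rho_\lambda(\|\Omega'^{(ij)}\|_F)-\rho_\lambda(\|\hat\Omega^{(ij)}\|_F)\big].$$

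The trace term is at most $2\sqrt\Xi\,\|\Delta\|_F+\eta\lambda\sum_{i\ne j}\delta_{ij}$.

On an edge of $\Omega'$, the sum of $\eta\lambda\delta_{ij}$ and the penalty difference is at most $2\lambda\delta_{ij}$. These terms total at most $2\lambda\sqrt{2s}\,\|\Delta\|_F$. Off the edges, the sum is $\eta\lambda\delta_{ij}-\rho_\lambda(\delta_{ij})$. This is nonpositive if $\delta_{ij}\le\lambda$, and at most $\eta\delta_{ij}^2$ otherwise. Therefore
$$\frac{\beta_{\min}^2}{32}\|\Delta\|_F^2\le2\mathcal D(\Omega')+C\sqrt\Xi\,\|\Delta\|_F,$$
which proves the claim. ■

**Proof of Theorem 1.** We first bound the banding error, which vanishes unless $b<m$. For fixed $i$, the numbers $R_{ij}(\tau)$ with $b\le\tau<m$ are the covariances of $[\sum_{\ell\ge b}\mathbf A_\ell\mathbf e(-\ell)]_i$ with distinct entries of $\mathbf y(0)$. By (A3), their squares sum to at most $\beta_{\max}$ times the variance of that variable. Hence, by (3),
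$$\|\Sigma^\diamond-\Sigma_b\|_F^2\le Cmpb^{1-2\gamma}\le Cmb(p+s)/n.$$

By Lemma 1, we can choose $C_0$ so that $\eta\lambda\ge e\|Z_{ij}\|_{L_{4q_1}}$ for all blocks of level $q_1$. For those blocks,
$$P(Z_{ij}>\eta\lambda)\le e^{-4q_1},\qquad E(Z_{ij}-\eta\lambda)_+^2\le(\eta\lambda)^{2-4q_1}EZ_{ij}^{4q_1}\le\lambda^2e^{-4q_1}.$$

In (i), $p^2e^{-4L}\le s$ and $EZ_{ii}^2\le C\psi(1)$, so $E\,\Xi\le C\Psi$. In (ii), all $Z_{ij}$ are at most $\eta\lambda$ with the stated probability, and then $\Xi\le C(p+s)\psi(q_1)$. Apply Lemma 2 with $\Omega'=\Omega^\diamond$.

Under (8) there is no banding error, and the last assertion of Lemma 1 gives (iii) in the same way. ■

**Proof of Theorem 3.** Let $\mathcal T(\mathbf G)=m\int\mathbf G(f)\otimes\mathbf v(f)\mathbf v(f)^H\,df$. This map preserves positive semidefiniteness and the identity, and $\mathcal T(\mathbf S)=\Sigma^\diamond$. Thus $\Sigma^\diamond\succeq\beta_{\min}I$, and $\Omega'=\mathcal T(\mathbf S^{-1})$ lies in $\mathcal B$ and has at most $s$ edges.

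Apply $\mathcal T$ to $\begin{bmatrix}\mathbf S&I\\I&\mathbf S^{-1}\end{bmatrix}\succeq0$ and take a Schur complement. This gives $\Omega'\succeq\Omega^\diamond$, so
$$\mathcal D(\Omega')\le\operatorname{tr}(\Sigma^\diamond\Omega')-mp=m\iint F_m(f-u)\big(\|\mathbf G\|_F^2-p\big)\,df\,du,\qquad\mathbf G=\mathbf A(u)^{-1}\mathbf A(f).$$
Exchanging $f$ and $u$ replaces $\mathbf G$ by its inverse. Since $\|\mathbf A(f)^{-1}\|^2\le1/\beta_{\min}$,
$$\|\mathbf G\|_F^2+\|\mathbf G^{-1}\|_F^2-2p=\|(\mathbf G-I)-(\mathbf G^{-1}-I)^H\|_F^2\le4\beta_{\min}^{-1}\|\mathbf A(f)-\mathbf A(u)\|_F^2.$$
By Parseval's identity,

$$\iint F_m(f-u)\|\mathbf A(f)-\mathbf A(u)\|_F^2\,df\,du=2\sum_\ell\min(\ell/m,1)\|\mathbf A_\ell\|_F^2\le Cp\,\omega_m.\tag{18}$$

Thus $\mathcal D(\Omega')\le Cmp\,\omega_m$. Lemma 2 and the preceding bound on $E\,\Xi$ give $E\|\hat\Omega-\Omega'\|_F^2\le Cm\varepsilon_n$.

Next, $\mathbf v^H\Omega'^{(ij)}\mathbf v=F_m*[\mathbf S^{-1}]_{ij}$. Parseval's identity and the Cauchy–Schwarz inequality along each diagonal give
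$$\int\|\hat\Phi-F_m*\mathbf S^{-1}\|_F^2\le\|\hat\Omega-\Omega'\|_F^2/m.$$
Finally, $\|\mathbf S^{-1}(f)-\mathbf S^{-1}(u)\|_F\le2\beta_{\min}^{-3/2}\|\mathbf A(f)-\mathbf A(u)\|_F$. Jensen's inequality and (18) give $\int\|F_m*\mathbf S^{-1}-\mathbf S^{-1}\|_F^2\le Cp\,\omega_m$. This proves the risk bound.

A misclassified pair contributes at least $\nu_0^2/4$ to the loss, so Markov's inequality gives the last claim. ■

## APPENDIX B: PROOF OF THEOREM 2

Rescale the series so that $\beta_{\min}<1<\min(\beta_{\max},c_a^2)$. We need three lemmas. The first is a form of Fano's inequality, proved by the method of [19].

**Lemma 3.** Let a target $\Theta$ have a finitely supported prior and contain disjoint subvectors $\Theta_1,\dots,\Theta_N$. Suppose that each $\Theta_i$, given its predecessors, is uniform on at least $J$ points at mutual distances at least $\delta$, where $J\ge2$ is an integer. Suppose also that the average Kullback–Leibler (KL) divergence of the data law from some fixed law is at most $N\ln(J)/6$. Then every estimator has Bayes squared error at least $N\delta^2/24$. •

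*Proof.* Let $\alpha=4\ln(J)/\delta^2$ and fix $\Theta'$. At each stage, at most one candidate lies at distance less than $\delta/2$ from $\Theta'_i$. Successive conditioning gives
$$Ee^{-\alpha\|\Theta-\Theta'\|^2}\le\big((2J-1)/J^2\big)^N\le J^{-N/3}.$$
Apply the inequality $E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln E_{\mathbb Q}e^W$ with $W=-\alpha\|\Theta-\hat\Theta\|^2$. Here $\mathbb P$ is the joint law, and $\mathbb Q$ is the product of the prior and the fixed law. We obtain $\alpha E\|\Theta-\hat\Theta\|^2\ge N\ln(J)/6$. ■

A *filter* is a real power series $G(z)=\sum_\ell[G]_\ell z^\ell$, evaluated at $z=e^{-\iota2\pi f}$. It generates a scalar series from unit Gaussian white noise. Write $\Sigma(G)$ for the covariance of $m$ consecutive values, and $\mathrm{KL}(G\|G')$ for the divergence based on $n$ values. Call $G$ *admissible* if its series satisfies (A1) and (A3).

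For real $u\ge1$, let
$$g_u(z)=\frac1{1+(u-1)(1-z)}=\sum_{\ell\ge0}u^{-1}(1-1/u)^\ell z^\ell.$$
Its coefficients form a nonincreasing probability sequence. Direct calculation gives

$$\langle g_u,g_{u'}\rangle=\frac1{u+u'-1},\qquad\operatorname{Re}g_u\ge|g_u|^2,\qquad|g_u|\ge\frac1{1+\pi}\ \text{ for }|f|\le\frac1{2u}.\tag{19}$$

At a given frequency, all $g_u$ lie in one quadrant of the right half-plane. A finite sum $a=\sum\alpha_ug_u$ with $\alpha_u\ge0$ therefore satisfies

$$\alpha_u|g_u|\le|a|,\qquad\sum\alpha_u|g_u|\le\sqrt2\,|a|,\qquad|1+a|\ge\max(1,|a|).\tag{20}$$

**Lemma 4.** Let $a$ be such a sum with all $u\le n$. Suppose that $|G_0-(1+a)|\le1/4$ and $\varphi=|G_1/G_0|^2-1\ge-1/2$ at all frequencies. Then $\mathrm{KL}(G_1\|G_0)\le Cn\int\varphi^2$. If $\varphi\ge0$, then also $\mathrm{KL}(G_1\|G_0)\le Cn\int\varphi$. •

*Proof.* Let $G_*$ be $1+a$ truncated to lags below $2n$. By (20), $|G_*-(1+a)|\le\sqrt2e^{-2}|a|$. Hence $1/2\le|G_*/G_0|\le2$. For every polynomial $P$ of degree less than $n$, it follows that
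$$|G_0P|^2\le4|G_*P|^2\le12n\int|G_*P|^2\le48n\int|G_0P|^2.$$
An orthonormal basis $\phi_1,\dots,\phi_n$ of the space of such functions $G_0P$ therefore satisfies $\sum_i|\phi_i|^2\le48n$.

The divergence equals $\frac12\sum_i\{\zeta_i-\ln(1+\zeta_i)\}$, where $\zeta_i\ge-1/2$ are the eigenvalues of the matrix $(\int\varphi\,\phi_i\overline{\phi_j})$. Each expression in braces is at most $\zeta_i^2$, and at most $\zeta_i$ if $\zeta_i\ge0$. Bessel's inequality gives $\sum\zeta_i^2\le48n\int\varphi^2$. If $\varphi\ge0$, taking the trace gives $\sum\zeta_i\le48n\int\varphi$. ■

The main difficulty in the lower bound is that a long-memory perturbation usually destroys sparsity of the inverse covariance. The next lemma constructs filters whose embedded precision matrices lie exactly on a line.

**Lemma 5.** Let $\gamma\ge3/4$ and $T\le n$. Take $\Lambda=1$ if $\gamma>3/4$, and any $\Lambda\in[1,n/T]$ if $\gamma=3/4$. There exist a constant $t_0>0$, a matrix $P$ with $\|P\|_F=1$, and admissible filters $G_t$, $|t|\le t_0$, such that

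$$\Sigma(G_t)^{-1}=\Sigma(G_0)^{-1}+tP,\qquad\mathrm{KL}(G_t\|G_0)\le\frac{Cnt^2}{T}\Big(\frac1{\ln(e\Lambda)}+\Lambda t^2\Big).\quad\bullet\tag{21}$$

*Proof.* For $\gamma\ge1$, take $G_t=(1+t/\sqrt m)^{-1/2}$ and $P=I/\sqrt m$, and apply Lemma 4 with $a=0$. Now let $\gamma<1$.

*Step 1: A slowly varying component.* Put $u_j=2^jT$ for $0\le j\le j_*=\lfloor\log_2\Lambda\rfloor$. For a small constant $\epsilon$ and probability weights $\pi_j$, define
$$a=\epsilon\sum_ju_j^{1-\gamma}g_{u_j},\qquad g=\sum_j\pi_jg_{u_j},\qquad h_\theta=a(1+\theta g),\quad|\theta|\le\epsilon.$$
The coefficients of $a$ are nonincreasing, and summing over the dyadic scales gives $[a]_\ell\le C\epsilon(T+\ell)^{-\gamma}$.

The same bound holds for $[ag]_\ell$, and hence for $|[h_\theta]_\ell|$. For $\ell\le T$, use $[ag]_\ell\le[a]_0$. For $\ell>T$, split the convolution at $\ell/2$ and use $[g]_i\le1/(i+1)$. With $a_0=[a]_0$ and $r_\theta=\|h_\theta\|_2^2$, we obtain

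$$ma_0\le C\epsilon T^{\gamma-1}\le C\epsilon,\qquad mr_\theta\le C\epsilon^2.\tag{22}$$

*Step 2: Flattening the autocovariance.* Let $Q_\theta(\tau)=\frac12\|(1-z^{|\tau|})h_\theta\|_2^2$ for $|\tau|<m$, and let it be zero elsewhere. For $|\tau|<m$, the autocovariance of $h_\theta$ is $r_\theta-Q_\theta(\tau)$.

Monotonicity gives $\|(1-z^\tau)a\|_1\le2\tau a_0$ and $\|(1-z^\tau)a\|_\infty\le a_0$ for $\tau\geq 0$. Young's inequality then yields

$$\|Q_\theta\|_\infty\le4ma_0^2,\qquad\|Q_\theta\|_1\le C\epsilon^2,\qquad\|Q_\theta-Q_0\|_2\le Cm^2a_0^2\,|\theta|\,\|g\|_2.\tag{23}$$

We seek a filter $v_\theta$, supported on lags $0,\dots,m-1$, with
$$v_\theta+\check v_\theta+v_\theta*\check v_\theta=Q_\theta,$$
where the check denotes time reversal. Let $\mathcal P$ keep positive lags, halve lag zero and remove negative lags. By (23), for small $\epsilon$ the map $v\mapsto\mathcal P(Q_\theta-v*\check v)$ preserves the ball $\|v\|_1\le1/4$ of such filters. On that ball it is $1/2$-Lipschitz in every $\ell^r$ norm. Its fixed point solves the equation and satisfies

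$$\|v_\theta\|_r\le2\|Q_\theta\|_r,\qquad\|v_\theta-v_0\|_r\le2\|Q_\theta-Q_0\|_r.\tag{24}$$

Put $B_\theta=1+v_\theta+z^{2m}h_\theta$. The supports of $1+v_\theta$ and $z^{2m}h_\theta$ are more than $m$ apart, so their autocovariances add at lags below $m$. Therefore
$$\Sigma(B_\theta)=I+r_\theta\mathbf 1\mathbf 1^\top.$$
By (22)–(24), $\|v_\theta\|_\infty\le C\epsilon m^{-\gamma}$, and $B_\theta$ is admissible for small $\epsilon$. With $P=\mathbf 1\mathbf 1^\top/m$,
$$\Sigma(B_\theta)^{-1}=\Sigma(B_0)^{-1}+t(\theta)P,\qquad t(\theta)=\frac1{1+mr_\theta}-\frac1{1+mr_0}.$$

*Step 3: Divergence and separation.* We have $|B_0-(1+a)|\le\|v_0\|_1+4ma_0\le1/4$. By (20),
$$|B_\theta/B_0-1|\le\tfrac43\big(|v_\theta-v_0|+|\theta g|\big)\le1/4.$$
Lemma 4, with (22)–(24), gives $\mathrm{KL}(B_\theta\|B_0)\le Cn\theta^2\|g\|_2^2$.

Fix $\epsilon$ from now on. Convexity and (19) give $|g|^2\le\operatorname{Re}g$. By (19) and (20),
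$$\frac{m(r_\theta-r_0)}{\theta}\ge m\int|a|^2\operatorname{Re}g\ge m\epsilon^2\sum_j\pi_ju_j^{2-2\gamma}\int|g_{u_j}|^4\ge c\,\Gamma,\qquad\Gamma=\sum_j\pi_j2^{j(1-2\gamma)}.$$
By continuity, every $t$ with $|t|\le c\Gamma$ equals $t(\theta)$ for some $|\theta|\le C|t|/\Gamma$. The corresponding divergence is at most $Cnt^2\|g\|_2^2/\Gamma^2$.

*Step 4: Choice of weights.* The base filter $G_0=B_0$ does not depend on the weights. Taking $\pi_0=1$ gives $\Gamma=1$ and divergence at most $Cnt^2/T$ for $|t|\le t_0$. This settles $\gamma>3/4$.

If $\gamma=3/4$, consider also $\pi_j\propto2^{j/2}$. Then
$$\Gamma\asymp(j_*+1)2^{-j_*/2},\qquad\|g\|_2^2\le C(j_*+1)2^{-j_*}/T,$$
the latter by (19). This gives divergence at most $Cnt^2/(T\ln(e\Lambda))$ for $|t|\le c\Lambda^{-1/2}$. Use these weights for such $t$, and $\pi_0=1$ for the other $t$. This proves (21). ■

**Proof of Theorem 2.** Assume (9), which implies $LT\le n$. It suffices to bound $\mathcal R$ below by a constant times each of $s\chi(LT/n)$, $p\chi(T/n)$ and $mb(p+s)/n$.

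Put
$$w=\max(1,\lfloor s/p\rfloor),\qquad K=\lfloor p/(2w)\rfloor,\qquad k=\min(s,K),\qquad J=K+1.$$
These satisfy
$$D/3\le w\le D,\qquad s/8\le kw^2\le kw(2w-1)\le s,\qquad\ln J\ge cL.$$
Also $K\ge1$, and either $w=1$ or $k=K$.

Reserve $w$ left groups of $k$ nodes each and $w$ right groups of $K$ nodes each. A *pattern* is a uniformly random $k\times K$ matrix with one entry $\pm1$ in each row, in distinct columns, and zeros elsewhere. Given the preceding rows, each of its first $\lceil k/2\rceil$ rows is uniform on at least $J$ values.

*Case 1: The terms involving $\chi$, for $\gamma\ge3/4$.* Set $\xi=LT/n$ and $t=\epsilon\sqrt{\chi(\xi)}$, for a new small constant $\epsilon$. Use Lemma 5, with $\Lambda=\xi^{-1/4}$ if $\gamma=3/4$.

Place an independent pattern between each left group and each right group. Let $H$ be $t$ times the resulting symmetric $p\times p$ signed adjacency matrix. It has $kw^2$ edges and degrees at most $w$. By (9), $\|H\|\le wt\le\epsilon\le t_0$.

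Write the spectral decomposition $H=\sum_it_i\mathbf o_i\mathbf o_i^\top$, and generate the series with the matrix filter $\sum_iG_{t_i}(z)\mathbf o_i\mathbf o_i^\top$. Row norms are bounded by operator norms, so admissibility gives (A1). It also gives (A3). By (21),
$$\Omega^\diamond=I_p\otimes\Sigma(G_0)^{-1}+H\otimes P,$$
so (A2) holds.

The divergence from $p$ independent copies of the $G_0$ series is $\sum_i\mathrm{KL}(G_{t_i}\|G_0)$. We have $\operatorname{tr}H^2=2kw^2t^2$. Only closed walks that use every edge an even number of times contribute to $E\operatorname{tr}H^4$, so $E\operatorname{tr}H^4\le4kw^3t^4$. The average divergence is thus at most
$$\frac{Cnkw^2t^2}{T}\Big(\frac1{\ln(e\Lambda)}+\Lambda wt^2\Big)\le C\epsilon^2kw^2L.$$
For $\gamma=3/4$, we used $\Lambda wt^2\le\Lambda t\le C/\ln(e/\xi)$.

Apply Lemma 3 to the blocks of $\Omega^\diamond$ that correspond to the first $\lceil k/2\rceil$ rows of each pattern. Here $N=w^2\lceil k/2\rceil$ and $\delta=\sqrt2\,t$. For small $\epsilon$, this gives $\mathcal R\ge cs\chi(LT/n)$.

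Repeat the argument with $\xi=T/n$ and with $H$ diagonal, having independent entries $\pm t$. The divergence is at most $C\epsilon^2p$. Lemma 3 with $N=p$ and $J=2$ gives $\mathcal R\ge cp\chi(T/n)$.

*Case 2: The terms involving $\chi$, for $\gamma<3/4$.* Put $U=n/L\ge m$ and
$$G_0=1+\epsilon U^{1-\gamma}g_U,\qquad G_1=G_0(1+\epsilon\sqrt w\,g_U).$$
The coefficients of $G_0-1$ and of $(G_1-1)/\sqrt w$ are at most $C\epsilon(U+\ell)^{-\gamma}$. Since $|G_1|\ge|G_0|\ge1$, we have $\Sigma(G_1)\succeq\Sigma(G_0)\succeq I$. By (9),
$$\operatorname{tr}(\Sigma(G_1)-I)\le C\epsilon wmU^{1-2\gamma}=C\epsilon w\sqrt{\chi(T/U)}\le C\epsilon.$$
Both filters therefore satisfy (A3) for small $\epsilon$.

Here $\varphi=2\epsilon\sqrt w\operatorname{Re}g_U+\epsilon^2w|g_U|^2\ge0$, so Lemma 4 gives $\mathrm{KL}(G_1\|G_0)\le C\epsilon wn/U$. Testing $\Sigma(G_1)-\Sigma(G_0)$ on the constant unit vector and using (19) gives
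$$\Delta_0:=\|\Sigma(G_1)^{-1}-\Sigma(G_0)^{-1}\|_F\ge\beta_{\max}^{-2}\int F_m|G_0|^2\varphi\ge c\,\epsilon^4w\sqrt{\chi(T/U)}.$$

Give each left group an independent pattern. For each column $j$ that is used, form a cluster from the $j$th node of every right group and the left nodes assigned to column $j$. There are $k$ clusters, each of size $2w$.

Attach to each cluster a unit vector supported on it, with entries $\pm(2w)^{-1/2}$. The signs are positive on right nodes and follow the patterns on left nodes. Let $\Pi$ be the projection onto the span of these $k$ vectors, and use the matrix filter $G_0(I-\Pi)+G_1\Pi$.

The rows of $\Pi$ have norm at most $(2w)^{-1/2}$, so (A1) holds. Also
$$\Omega^\diamond=(I-\Pi)\otimes\Sigma(G_0)^{-1}+\Pi\otimes\Sigma(G_1)^{-1}.$$
This matrix has $kw(2w-1)\le s$ edges, and (A3) holds. The divergence from independent $G_0$ series is at most $C\epsilon kwL$.

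The blocks joining a left node to the right nodes determine its pattern row. Distinct rows give squared distance at least $\Delta_0^2/(2w)$. Lemma 3 with $N=w\lceil k/2\rceil$ yields $\mathcal R\ge ck\Delta_0^2\ge cs\chi(LT/n)$.

For the node term, define $G_0,G_1$ with $w=1$ and $U=n$. Let each of $p$ independent components use one of the two filters at random. Lemma 3 with $N=p$ and $J=2$ gives $\mathcal R\ge cp\chi(T/n)$.

*Case 3: The term $mb(p+s)/n$.* If $\gamma\le3/4$ or $b=1$, then $mb/n\le\chi(T/n)$, and the preceding cases suffice. Otherwise, put $b'=\lfloor b/2\rfloor$ and use the matrix filter $I+\mathbf B$, where
$$\mathbf B(z)=\frac{\epsilon}{\sqrt n}\sum_{\ell=1}^{b'}\mathbf E_\ell z^\ell.$$
Each $\mathbf E_\ell$ is block diagonal, with $\lfloor p/w\rfloor$ blocks of size $w\times w$ filled with independent uniform signs. Let $\vartheta$ be the vector of all these signs. Its length is $N\ge cb(p+s)$.

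The block structure gives (A2). By (9), $\sup_f\|\mathbf B\|\le\epsilon b'w/\sqrt n\le\epsilon$, which gives (A3). Assumption (A1) follows from $(b')^{2\gamma}\le n/D$. This holds by (3) if $\gamma>1$, and by (9) if $\gamma\le1$. The divergence from white noise is at most $Cn\int\|\mathbf S-I\|_F^2\le C\epsilon^2N$.

For two sign vectors, put $\mathbf W=\mathbf B-\mathbf B'$. Then
$$\mathbf S-\mathbf S'=\mathbf W+\mathbf W^H+\mathbf W\mathbf B^H+\mathbf B'\mathbf W^H.$$
The first two terms are orthogonal in $L^2$. For small $\epsilon$, it follows that $\int\|\mathbf S-\mathbf S'\|_F^2\ge\int\|\mathbf W\|_F^2$. All nonzero autocovariances have lag at most $m/2$, so each occurs at least $m/2$ times in $\Sigma^\diamond$. By (A3),
$$\|\Omega^\diamond_\vartheta-\Omega^\diamond_{\vartheta'}\|_F^2\ge c\,\epsilon^2(m/n)\|\vartheta-\vartheta'\|^2.$$
Rounding an estimator to the nearest $\Omega^\diamond_\vartheta$ at most doubles its error. Lemma 3, applied to $\vartheta$ with $J=2$ and $\delta=2$, now gives $\mathcal R\ge cmb(p+s)/n$.

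This proves $\mathcal R\ge c\Psi$ under (9).

Finally, $D^2\le4s$, so (9) holds whenever $\Psi\le1/4$. If $\Psi>1/4$, increase $n$ to the first value at which $\Psi\le1/4$. A unit increase in $n$ reduces $\Psi$ by at most a factor of two, so $\Psi\ge1/8$ there. Additional observations cannot increase the minimax risk. Hence $\mathcal R\ge c\min(1,\Psi)$ in all cases. ■
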